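# How Much Does Shrinkage Help Selection? Gaussian Sample Bounds for CLASH on Very Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLASH algorithm of Kyrillidis and Cevher adds the $\ell_1$-constraint of the LASSO to Subspace Pursuit (SP). In experiments it needs fewer samples than either method. We bound this advantage, and prove that it exists, for Gaussian measurements of $k$-sparse signals in $\mathbb R^n$ with $k=n^{o(1)}$. First, no choice of radius lets CLASH recover $x^*$ in $n^{o(1)}$ iterations from fewer than $(2-o(1))\kappa(x^*)\log n$ samples, where $\kappa(x^*)\le k$ measures how slowly the coefficients decay. On flat signals, CLASH therefore saves nothing to first order. Second, for every fixed integer $K\ge64$ and $k\to\infty$, we construct signals that CLASH, with the true radius and no noise, recovers exactly within a factor $1+5/K$ of this bound. On these signals SP needs about $K^{1/3}$ times as many samples, and the LASSO about $K$ times as many.

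## I. Introduction

Given observations $y=\Phi x^*+\varepsilon$ of a $k$-sparse vector, with $\Phi\in\mathbb R^{m\times n}$, the LASSO [2] solves
$$\min\{\|y-\Phi x\|_2^2:\ \|x\|_1\le\lambda\}.\tag{1}$$
Subspace Pursuit [3] instead alternates hard thresholding with least squares. Kyrillidis and Cevher [1] combined the two by imposing the constraint of (1) on every least squares step of SP. They reported that the resulting algorithm, CLASH, needs markedly fewer samples than both.

Their theory does not account for this observation. Its restricted isometry guarantee is the same for every $\lambda\ge\|x^*\|_1$, including $\lambda=\infty$, where CLASH is SP. The later studies [4], [5] also rest the comparison on experiments. We know of no proof that CLASH needs fewer Gaussian samples than both of its components, and of no limit on how many it can save.

We give both for the plain sparsity model with $k=n^{o(1)}$. The limit holds for a class of pursuit algorithms that includes the variants of CLASH proposed in [1]. We then construct a *staircase* signal, with $K$ levels and one large coefficient, on which CLASH nearly meets the limit. The table shows where noiseless recovery in $n^{o(1)}$ iterations first becomes possible, in units of $2k\log n$ samples. Corollary 1 and Theorem 2 give the exact ranges.

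| Signal | LASSO | SP | CLASH with the true radius |
|---|---|---|---|
| Flat | $1$ | $1$ | $1$ |
| Staircase, $K\ge64$ | $1$ | $K^{-2/3}$ | between $K^{-1}$ and $K^{-1}+5K^{-2}$ |

Thus CLASH can beat the better of its two components by an arbitrarily large factor. On the staircase, the false columns chosen by SP jointly fit almost all of $y$, which hides the remaining true columns. Such a fit has large $\ell_1$-norm, so CLASH cannot make it.

The LASSO column of the table is known [6]–[8], as is the success of simple thresholding on very sparse flat signals (see [9]). Our parameter $\kappa$ is the reciprocal of the noiseless signal-to-interference ratio that Fletcher, Rangan and Goyal [10] used to analyze sequential detection. The scale $2k\log n$ also arises in work on overlap gaps [11], low-degree tests [12] and message passing [13]. Those results do not analyze CLASH. Our lower bound adapts the device of Tropp and Gilbert [14] of running an algorithm on a submatrix. Fan, Guo and Hao [15] studied how false predictors absorb a residual, in the context of variance estimation.

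Section II fixes notation, and Section III proves the lower bound. Section IV states the separation and Section V proves it, using lemmas established in the Appendix. Section VI concludes.

## II. Preliminaries

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, and $\log$ for the natural logarithm. The columns $\phi_j$ of $\Phi$ indexed by $\mathcal A=\operatorname{supp}(x^*)$ are *true*, and the others are *null*. The *correlation* of $\phi_j$ with a unit vector $q$ is $|\langle\phi_j,q\rangle|$.

Throughout, $x^*$ is deterministic, $n,m\to\infty$, and $k=|\mathcal A|=n^{o(1)}$. We write whp for "with probability tending to one." Limits and $O(\cdot)$, $o(\cdot)$ estimates of random quantities hold in this sense.

**The algorithm:** For plain sparsity, CLASH reads as follows.

> **Algorithm 1 (CLASH [1]).** Set $x_0=0$. For $i=0,1,\dots$, put $r_i=y-\Phi x_i$ and do:
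>
> 1. Form $\mathcal S_i$ by adding to $\operatorname{supp}(x_i)$ the $k$ other indices with the largest nonzero $|\langle\phi_j,r_i\rangle|$.
> 2. Let $v_i$ solve (1) among vectors supported in $\mathcal S_i$.
> 3. Let $\Gamma_i$ index the $k$ nonzero entries of $v_i$ of largest magnitude.
> 4. Let $x_{i+1}$ solve (1) among vectors supported in $\Gamma_i$.

SP is the case $\lambda=\infty$. The stopping tolerance is zero. For definiteness, ties go to the longer column, and among several minimizers we take the shortest. We say that the LASSO *recovers* $x^*$ if $x^*$ is the unique solution of (1) for some $\lambda$.

**Properties of the regression matrix:** The entries of $\Phi$ are independent $N(0,1/m)$ variables. If an $m\times N$ matrix $G$ has such entries and $N\le m$, then with probability at least $1-2e^{-N/2}$ its singular values lie within $2\sqrt{N/m}$ of $1$ [16].

The largest null correlations with a fixed unit vector are close to
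$$\tau=\sqrt{2\log n/m}.$$
The next lemma shows that no choice of vector avoids them.

**Lemma 1 (Null columns in every direction).** *Fix $\eta\in(0,1)$, and let $m,N=n^{o(1)}$. Whp, every unit vector has correlation at least $(1-\eta)\tau$ with at least $N$ null columns.*

## III. A lower bound for selection by correlation

### A. Pursuits

**Definition 1 (Pursuit).** An $(N,T)$-pursuit takes at most $T$ steps. In each step it computes a unit vector $q$ from $y$ and the columns admitted so far. It then admits the $N$ new columns most correlated with $q$. Its output is supported on admitted columns.

A $(k,T)$-pursuit can simulate $T$ iterations of CLASH, since every index chosen in Step 1 was either admitted earlier or is among the $k$ best new ones. Pursuits can also use a different support budget, replace Step 2 by gradient updates, omit Step 4, or restart with radii chosen from earlier fits.

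**Definition 2 (Decay parameter).** If $a_1\ge\dots\ge a_k>0$ are the nonzero magnitudes of $x^*$, let
$$\kappa(x^*)=\max_j\frac{a_j^2+\dots+a_k^2}{a_j^2}.$$
Let $\mathcal D\subseteq\mathcal A$ index a tail $a_j,\dots,a_k$ that attains the maximum.

**Theorem 1 (Selection barrier).** *Fix $\epsilon\in(0,1)$. Let $k,N,T=n^{o(1)}$, let the noise be independent of $\Phi$, and suppose that*
$$m\le2(1-\epsilon)\kappa(x^*)\log n.$$
*For every $(N,T)$-pursuit, whp no column of $\mathcal D$ is admitted. Its error is then at least $\|x^*_{\mathcal D}\|$.*

*Proof.* Put $h=\Phi x^*_{\mathcal D}$. For $j\in\mathcal D$, Gaussian regression gives
$$\phi_j=\frac{x_j^*}{\|x^*_{\mathcal D}\|^2}\,h+g_j.\tag{2}$$
Here $g_j$ is centered Gaussian with covariance at most $I/m$. It is independent of $h$, the noise and the columns outside $\mathcal D$.

Run the pursuit on the same $y$ with the columns of $\mathcal D$ removed. Its directions $q_t$ are independent of the $g_j$. Set $\eta=\epsilon/5$. Except with probability $2kTn^{-\eta^2}=o(1)$, we have $|\langle g_j,q_t\rangle|\le\eta\tau$ for all $j$ and $t$. Also $\|h\|=(1+o(1))\|x^*_{\mathcal D}\|$. Hence, for all $j\in\mathcal D$ and all $t$,
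$$|\langle\phi_j,q_t\rangle|\le\frac{1+o(1)}{\sqrt{\kappa(x^*)}}+\eta\tau\le\big(\sqrt{1-\epsilon}+\eta+o(1)\big)\tau<(1-\eta)\tau.$$
Apply Lemma 1 with $NT$ in place of $N$. At every step, at least $N$ unadmitted null columns beat every column of $\mathcal D$. By induction on $t$, the run on the full matrix coincides with the reduced run. ∎

### B. What does this leave to gain?

The LASSO threshold in our regime is $2k\log n$ for every signal [6]–[8]. Its failure half follows quickly from Lemma 1.

**Proposition 1 (Failure of the LASSO).** *If $\varepsilon=0$ and $m\le2(1-\epsilon)k\log n$, then whp the LASSO does not recover $x^*$.*

*Proof.* Recovery implies that $x^*$ minimizes $\|x\|_1$ subject to $\Phi x=y$. There is then a dual vector $\pi$ with $\|\Phi^T\pi\|_\infty\le1$ and $\langle\Phi\operatorname{sgn}(x^*),\pi\rangle=k$. The equality forces $\|\pi\|\ge(1-o(1))\sqrt k$. Lemma 1 with $\eta=\epsilon/5$ now gives $\|\Phi^T\pi\|_\infty\ge(1-\eta)\tau\|\pi\|>1$, a contradiction. ∎

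**Corollary 1 (Flat signals).** *Let $\varepsilon=0$, let the nonzero entries of $x^*$ have equal magnitude, and let $\lambda\in[\|x^*\|_1,\infty]$ be deterministic. If $m\le2(1-\epsilon)k\log n$, then whp CLASH selects no true column in $n^{o(1)}$ iterations. If $m\ge2(1+\epsilon)k\log n$, then whp $x_1=x^*$.*

*Proof.* The first claim is Theorem 1 with $\kappa=k$ and $\mathcal D=\mathcal A$. For the second, (2) shows that all true correlations with $y/\|y\|$ equal $(1+o(1))/\sqrt k+o(\tau)$. All null correlations are at most $(1+o(1))\tau$. Thus $\mathcal S_0=\mathcal A$, and $\Phi_{\mathcal A}$ is injective. ∎

**Remark 1 (Dynamic range).** Let $\Delta=a_1/a_k$. Removing the largest entry of a tail multiplies its energy by at most $1-1/\kappa$. Hence $(k-j)a_k^2\le\kappa a_1^2e^{-j/\kappa}$. Taking $j=\lceil2\kappa\log\Delta\rceil$ gives
$$\kappa\ge\frac{k-1}{1+2\log\Delta}.$$
A large gain over the LASSO therefore requires a dynamic range exponential in that gain.

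## IV. Signals on which CLASH beats both components

Fix an integer $K\ge64$, and set
$$R=K^{1/3},\qquad \rho=K^{-7},\qquad E^2=\sum_{\ell=0}^{K-1}\rho^{2\ell},\qquad F=\sum_{\ell=0}^{K-1}\rho^\ell,\qquad M=\sqrt{R-E^2}.$$
Note that $1\le E^2\le1+2\rho^2$ and $1\le F\le1+2\rho$.

**Definition 3 (Staircase).** Let $k=Ks+1$. Split $\mathcal A$ into a single index $\mathcal A_0$, the *spike*, and *levels* $\mathcal A_1,\dots,\mathcal A_K$ of size $s$. The staircase $x^*$ equals $M$ on the spike and $\rho^{\ell-1}/\sqrt s$ on $\mathcal A_\ell$.

Thus $\|x^*\|^2=R$ and $\|x^*\|_1=M+F\sqrt s$. For large $s$ we have $\kappa(x^*)=E^2s$.

**Theorem 2 (Separation).** *Let $y=\Phi x^*$ for the staircase, with $K\ge64$ fixed, $s\to\infty$ and $k=n^{o(1)}$. Let $m=(2H+o(1))s\log n$ for a constant $H>0$. Each of the following holds whp.*

*(a) Let $\lambda=\Lambda\|x^*\|_1$ for a constant $1\le\Lambda\le\sqrt R/2$. If $1+5\Lambda^2/K\le H\le K/10$ and $H\ne R$, then CLASH reaches $x^*$ exactly within $K+1$ iterations.*

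*(b) If $1\le H<R$, then SP satisfies $x_i=x_1$ for all $i\ge1$, and*
$$\|x_1-x^*\|\ge(1-1/R)\|x^*\|.$$
*If $R<H\le K/10$, then SP reaches $x^*$.*

*(c) If $H<K$, then the LASSO does not recover $x^*$.*

By Theorem 1, both iterative methods fail within $n^{o(1)}$ iterations when $H<1$. Part (a) with $\Lambda=1$ is therefore within a factor $1+5/K$ of the best possible for any such pursuit. For $K=1000$, CLASH succeeds at $H=1.005$, while SP fails for $H<10$ and the LASSO fails for $H<1000$.

**Remark 2 (Tuning).** Both iterative methods are given the exact sparsity. CLASH needs only a rough radius: overestimating $\|x^*\|_1$ by a factor up to $K^{1/6}/2$ still gives recovery at $H=1+O(K^{-2/3})$.

## V. Proof of Theorem 2

Part (c) is Proposition 1, so assume $1\le H\le K/10$. We prescribe the trajectories that the algorithms should follow, analyze them with independently redrawn null columns, and check that Algorithm 1 makes the prescribed choices. Implicit constants may depend on $K$, $H$ and $\Lambda$.

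Write $\mathcal A_{\le\ell}=\mathcal A_0\cup\dots\cup\mathcal A_\ell$, and put
$$u_\ell=\frac{\Phi x^*_{\mathcal A_\ell}}{\|x^*_{\mathcal A_\ell}\|},\qquad \xi=\sum_{\ell=1}^K\rho^{\ell-1}u_\ell,\qquad\text{so that}\quad y=Mu_0+\xi.$$

**Schedules:** A *schedule* knows the true columns and plays at most $K+1$ rounds. In round $t$ it chooses a unit vector $q_t$ from what it has seen, starting with $q_0=y/\|y\|$. It receives the $N_t$ unseen null columns most correlated with $q_t$, where $N_0=k-1$ and $N_t=k$ otherwise.

We list these columns in decreasing order of correlation as a block $\Psi_t$, with index set $\mathcal J_t$. We flip their signs so that $b_t=\Psi_t^Tq_t$ is positive. This affects neither the supports nor the residuals of Algorithm 1. We use two schedules.

*Schedule P* describes SP when $H<R$. It computes the least squares fit $x_1$ on $\mathcal A_0\cup\mathcal J_0$ and plays $q_1=r_1/\|r_1\|$. It then computes the least squares fit $v_1$ on $\mathcal A_0\cup\mathcal J_0\cup\mathcal J_1$.

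*Schedule C* describes the successful runs. When $H<R$, it obtains $x_1$ by solving (1) on $\mathcal A_0\cup\mathcal J_0$. For $\ell=1,\dots,K$, it plays $q_\ell=r_\ell/\|r_\ell\|$ and performs iteration $\ell$ of Algorithm 1 with three changes:

- $\mathcal S_\ell$ consists of $\mathcal A_{\le\ell}$, the null part of $\operatorname{supp}(x_\ell)$, and the $k-s$ other received columns most correlated with $q_\ell$.
- $\Gamma_\ell$ contains $\mathcal A_{\le\ell}$. Its remaining places go to the largest nonzero null coefficients of $v_\ell$.
- Steps 2 and 4 ignore the $\ell_1$-constraint.

When $H>R$, Schedule C skips $x_1$ and round 1. It takes $\mathcal S_1$ to be $\mathcal A_{\le1}$ together with the first $k-1-s$ columns of $\Psi_0$, and continues as above. If a residual vanishes, a schedule plays a fixed unit vector.

In the *fresh model*, all unseen null columns are redrawn before each round. A *conflict* occurs if a column received in round $t$ has correlation at least $\min b_i$ with $q_i$ for some $i<t$.

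**Lemma 2 (Fresh columns).** *For every event $\mathcal E$ determined by the true columns and the received blocks,*
$$\mathbb P(\mathcal E)\ge\mathbb P_{\rm fresh}(\mathcal E)-\mathbb P_{\rm fresh}(\text{conflict}).$$

We work in the fresh model until the end of the proof. There,
$$\Psi_t=q_tb_t^T+(I-q_tq_t^T)G_t,\tag{3}$$
where $G_t$ has independent $N(0,1/m)$ entries. The matrix $G_t$ and the vector $b_t$ are independent of each other and of the past.

Since $k=n^{o(1)}$, the Gaussian order statistics in $b_t$ all equal $(1+o(1))\tau$. Therefore
$$\|b_t\|\to B:=\sqrt{K/H}\le\sqrt K,$$
and all entries of $\beta_t=b_t/\|b_t\|$ equal $(1+o(1))/\sqrt k$.

Put $\nu=\sqrt{k/m}$, so that $\nu\sqrt{\log k}\to0$. The matrix $G=[\Phi_{\mathcal A},G_0,G_1,\dots]$ has $O(k)$ independent Gaussian columns, and $q_t$ is independent of $G_i$ for $i\ge t$. Hence
$$G^TG=I+O(\nu),\qquad G_i^Tq_t=O(\nu)\ \ (i\ge t),\qquad \Psi_t=q_tb_t^T+G_t+O(\nu).\tag{4}$$
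In particular, the vectors $u_\ell$ and $z_t:=G_t\beta_t$ are asymptotically orthonormal.

**Lemma 3 (Correlations – Step 1).** *Suppose that whp $|\langle q_i,q_t\rangle|\le3/5$ for all $i<t$. Then whp:*

*(i) round $t$ creates no conflict;*

*(ii) at most $7Hs$ columns of earlier blocks have correlation above $\tau$ with $q_t$;*

*(iii) if level $\ell$ has not yet entered a fit, then $\langle\phi_j,q_t\rangle=(\sqrt H\langle u_\ell,q_t\rangle+o(1))\tau$ uniformly over $j\in\mathcal A_\ell$.*

Call $\sqrt H|\langle u_\ell,q_t\rangle|$ the *score* of such a level. If the score stays below $1$ by a constant, Step 1 rejects the whole level. Indeed, the level is beaten by $k$ columns: those of $\Psi_t$, together with the spike in round 0.

Suppose instead that exactly one such level has score above $1$ by a constant, the others are rejected, and all previously fitted true columns are in the current support. Then Step 1 admits that whole level, because $7Hs+s+1\le k$.

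Call round $t$ *aligned* if
$$\sum_{\ell>\max(t,1)}\langle u_\ell,q_t\rangle^2\le4\rho^2\qquad\text{and, when }t\ge2,\qquad\|q_t-u_t\|\le K^{-3}.\tag{5}$$

**Lemma 4 (Conditioning).** *Suppose that whp every round $t\ge2$ played so far is aligned. Then whp the matrix of all true and received columns has least singular value at least $K^{-2}$.*

All fits computed under this hypothesis are therefore unique and have norm $O(1)$. Step 3 also requires control of their individual entries.

**Lemma 5 (Flat coefficients – Step 3).** *Let $v$ be an unconstrained fit computed by a schedule, with $\|v\|=O(1)$. Let $\mathcal X$ be a level in its index set for Schedule C, or a block $\mathcal J_t$ in its index set for Schedule P. Put $\beta=\mathbf 1/\sqrt s$ or $\beta=\beta_t$, respectively. Then*
$$\|v_{\mathcal X}-\langle v_{\mathcal X},\beta\rangle\beta\|_\infty=o(k^{-1/2}).$$

The next lemma is where the radius matters.

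**Lemma 6 (First fit – Step 2).** *Let $x_1$ solve (1) on $\mathcal A_0\cup\mathcal J_0$ with $\lambda=\Lambda\|x^*\|_1$, where $\Lambda\in[1,\infty]$ is fixed. Define*
$$p=\frac{BE}{\sqrt R},\qquad \omega=\min\Big\{\frac{Ep}{1+p^2},\frac{\Lambda F}{\sqrt K}\Big\},\qquad\theta=\frac{B\omega}{\sqrt R}.$$
*Up to $o(1)$ in Euclidean norm, $x_1$ equals $(1-\theta)M$ on the spike and $\omega\beta_0$ on $\mathcal J_0$. Moreover,*
$$r_1=(1-\theta)\xi-\omega z_0+o(1).\tag{6}$$

The number $\theta\in(0,1)$ is the fraction of $y$ fitted by null columns. Once level 1 has been found, the remaining levels follow one per iteration.

**Lemma 7 (Later fits – Steps 2 to 4).** *Let $1\le\ell\le K$ and $\lambda\ge\|x^*\|_1$. Suppose that whp all rounds $t\le\ell$ of Schedule C are aligned. Then whp Steps 2–4 of Algorithm 1, applied to $\mathcal S_\ell$, return the schedule's $x_{\ell+1}$, whose support contains $\mathcal A_{\le\ell}$. If $\ell<K$, round $\ell+1$ is aligned. If $\ell=K$, then $x_{K+1}=x^*$.*

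*Proof of Theorem 2.* In round 0,
$$\langle u_0,q_0\rangle\to M/\sqrt R,\qquad\langle u_\ell,q_0\rangle\to\rho^{\ell-1}/\sqrt R\quad(\ell\ge1).$$
This round is aligned. Since $\tau\to0$, Step 1 admits the spike. It rejects all levels $\ell\ge2$, and it admits level 1 if $H>R$.

If $H<R$, it rejects level 1 as well, so $\mathcal S_0=\mathcal A_0\cup\mathcal J_0$. This set has size $k$, so Steps 3 and 4 change nothing, and Lemma 6 describes $x_1$. By (6), $|\langle q_0,q_1\rangle|\le E/\sqrt R+o(1)<3/5$.

*Failure of SP.* Let $H<R$ and $\Lambda=\infty$. Then $p^2=E^2R^2/H>R$ and $\theta=p^2/(1+p^2)$. Writing $\hat\xi=\xi/E$, we obtain from (6)
$$q_1=\frac{\hat\xi-pz_0}{\sqrt{1+p^2}}+o(1).$$
Every level has limiting score at most $\sqrt H/p\le H/R<1$. By Lemmas 5 and 6, the support of $x_1$ is all of $\mathcal A_0\cup\mathcal J_0$. Hence $\mathcal S_1=\mathcal A_0\cup\mathcal J_0\cup\mathcal J_1$, as in Schedule P.

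By Lemma 5, the fit $v_1$ is determined up to $o(1)$ by regressing $y$ on the three vectors
$$u_0,\qquad\Psi_0\beta_0=\frac{BM}{\sqrt R}u_0+p\hat\xi+z_0+o(1),\qquad\Psi_1\beta_1=Bq_1+z_1+o(1).$$
Their limiting Gram matrix is nonsingular, and the third is asymptotically orthogonal to the first two. The first two coefficients therefore still tend to $(1-\theta)M>0$ and $\omega$. The third tends to
$$\omega'=\frac{B}{1+B^2}\cdot\frac{E}{\sqrt{1+p^2}}\le\frac{E}{2\sqrt{1+p^2}}<\frac{Ep}{1+p^2}=\omega,$$
where we used $p>2$.

By Lemma 5, the entries of $v_1$ are $(\omega+o(1))/\sqrt k$ on $\mathcal J_0$ and $(\omega'+o(1))/\sqrt k$ on $\mathcal J_1$. Step 3 thus keeps exactly $\mathcal A_0\cup\mathcal J_0$. So $x_2=x_1$, and SP never moves again. Finally,
$$\|x_1-x^*\|^2\ge\theta^2M^2+E^2-o(1)\ge\theta^2R-o(1),\qquad\theta>\frac R{R+1}>1-\frac1R.$$

*Escape of CLASH.* Let $H<R$, with $H$ and $\Lambda$ as in (a). Lemma 6 gives $\omega\le\Lambda F/\sqrt K$ and $\theta\le\Lambda F/\sqrt{HR}\le F/2$. The spike is in the support of $x_1$, and (6) yields
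$$\langle u_1,q_1\rangle^{-2}\to E^2+\frac{\omega^2}{(1-\theta)^2}\le E^2+\frac{\Lambda^2F^2}{K(1-F/2)^2}<1+\frac{5\Lambda^2}K\le H.$$
Level 1 therefore has limiting score above $1$. Also by (6), $\sum_{\ell\ge2}\langle u_\ell,q_1\rangle^2\le\rho^2+o(1)$. Thus round 1 is aligned, the deeper levels are rejected, and CLASH forms the set $\mathcal S_1$ of Schedule C.

If $H>R$, Algorithm 1 forms the schedule's $\mathcal S_1$ in its first iteration, whatever the radius.

*Completion.* In both cases we now apply Lemma 7 inductively. If rounds up to $t\ge2$ are aligned, then (5) gives $|\langle q_i,q_t\rangle|\le2\rho+K^{-3}$ for all $i<t$, so Lemma 3 applies. Level $t$ has score at least $\sqrt H(1-K^{-3})-o(1)>1$. Deeper levels have score at most $2\rho\sqrt H<1$. Step 1 therefore forms the prescribed $\mathcal S_t$, and the induction ends at $x^*$.

We have shown that whp there is no conflict and Algorithm 1 makes the prescribed choices among the true and received columns. By Lemma 2, the same holds whp in the original model. There, the unseen columns cannot alter Step 1, because each is beaten by $k$ available columns. This proves (a) and (b). ∎

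## VI. Conclusions

For Gaussian measurements with $k=n^{o(1)}$ and $n^{o(1)}$ iterations, CLASH can save at most a factor $(1+o(1))k/\kappa(x^*)$ over the LASSO. Flat signals allow no first-order saving. The staircase nearly attains the limit, and on it CLASH also beats SP by an arbitrarily large factor. This proves the advantage observed in [1] for an explicit family of signals.

The results are asymptotic and do not predict the finite-size curves of [1]. The separation concerns plain sparsity without noise, and compares CLASH only with the two methods it combines. We have not determined whether $1/3$ is the largest possible exponent for the gain over SP, or whether Theorem 1 holds for CLASH with unlimited iterations.

## Appendix

### A. Proof of Lemma 1

For a fixed unit vector, the number of null columns with correlation at least $(1-\eta/2)\tau$ is binomial. Its mean is $n^{1-(1-\eta/2)^2+o(1)}\ge n^{\eta/2}$. By Chernoff's bound, it is below $N$ with probability at most $\exp(-n^{\eta/2}/8)$.

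Take a union bound over an $n^{-2}$-net of the sphere, of size at most $(3n^2)^m=\exp(n^{o(1)})$. Whp all columns have norm at most $n$. Moving to the nearest net point then changes each correlation by at most $1/n\le\eta\tau/2$. ∎

### B. Proof of Lemma 2

Condition on the true columns, and let $\gamma$ be the law of one column. Let $n_t$ count the unseen null columns before round $t$, and let $n_*$ count them at the end. Define
$$L_t=\{\phi:|\langle\phi,q_t\rangle|<\min b_t\},\qquad C=\prod_t\frac{n_t!}{(n_t-N_t)!}.$$
Consider the list of received columns before their signs are flipped. On lists ordered within each block, its densities with respect to the product of copies of $\gamma$ are
$$C\,\mathbf 1\{\text{no conflict}\}\;\gamma\Big(\bigcap_tL_t\Big)^{n_*}\qquad\text{and}\qquad C\prod_t\gamma(L_t)^{n_t-N_t}$$
in the original and fresh models, respectively.

Šidák's inequality [17] states that $\gamma(\bigcap_tL_t)\ge\prod_t\gamma(L_t)$ for symmetric slabs and a centered Gaussian measure. Since $n_*\le n_t-N_t$, the first density dominates the second wherever there is no conflict. Integrate over $\mathcal E$. ∎

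### C. Proof of Lemma 3

The largest magnitude among $O(k)$ centered Gaussians of variance at most $1/m$ is $O(\sqrt{\log k/m})=o(\tau)$.

(i) By (3), each column of $\Psi_t$ has correlation at most $(3/5+o(1))\tau$ with an earlier $q_i$. This is less than $\min b_i$.

(ii) The Gaussian parts $(I-q_iq_i^T)G_i$ of the earlier blocks together form a matrix of norm $1+o(1)$. An earlier column can have correlation above $\tau$ only if its Gaussian part has correlation at least $(2/5-o(1))\tau$. This happens for at most $(25/4+o(1))\tau^{-2}\le7Hs$ columns.

(iii) Write $\phi_j=u_\ell/\sqrt s+g_j$, as in (2). So far the schedule has used this level only through $y$, so $q_t$ is independent of $g_j$. Thus $\langle g_j,q_t\rangle=o(\tau)$ uniformly in $j$. Finally, $1/\sqrt s=(\sqrt H+o(1))\tau$. ∎

### D. Proof of Lemma 4

Let $\Psi$ and $\bar G$ collect the blocks $\Psi_t$ and $G_t$ of the rounds played so far. Pad each $b_t$ with zeros, so that these vectors have disjoint supports. By (4),
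$$\bar G^T\Psi=I+\sum_t(\bar G^Tq_t)b_t^T+o(1).$$

The term $t=0$ is $o(1)$. The vector $\bar G^Tq_1$ is supported on $\mathcal J_0$ up to $o(1)$, while $b_1$ is supported on $\mathcal J_1$. So the term $t=1$, if present, is $Z+o(1)$ with $Z^2=0$ and $\|Z\|\le\sqrt K+o(1)$. For $t\ge2$, alignment gives $\|\bar G^Tq_t\|\le K^{-3}+o(1)$. The sum of these terms has Frobenius norm at most $K^{-2}+o(1)$.

Since $(I+Z)^{-1}=I-Z$,
$$\sigma_{\min}(\bar G^T\Psi)\ge\frac1{1+\sqrt K}-K^{-2}-o(1)\ge\frac1{2\sqrt K}.$$
Also $\|\Psi\|\le1+\sqrt{K(K+1)}+o(1)\le2K$.

Let $(v,w)$ be a unit vector, and put $\sigma=\|\Phi_{\mathcal A}v+\Psi w\|$. Applying $\bar G^T$ gives $\|w\|\le2\sqrt K\sigma+o(1)$. Next, $\|v\|\le\sigma+2K\|w\|+o(1)$. Therefore
$$1\le(1+2\sqrt K+4K^{3/2})\sigma+o(1),$$
uniformly in $(v,w)$. For $K\ge64$ this implies $\sigma\ge K^{-2}$. ∎

### E. Proof of Lemma 5

Put $P=I-\beta\beta^T$, $W=\Phi_{\mathcal X}P$ and $\zeta=Pv_{\mathcal X}$.

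A direction $q_t$ formed before $\mathcal X$ first enters a fit satisfies $W^Tq_t=O(\nu)$. For a level this follows from the independence of $W$ and $q_t$, and for a null block it follows from (3) and (4). Every later direction is the normalized residual of an unconstrained fit containing $\mathcal X$, so $W^Tq_t=0$.

Together with (4), this shows that $W^TW=P+O(\nu)$. It also shows that $W^T$ maps $y$, $\Phi_{\mathcal X}\beta$ and the matrix of all other columns in the fit to quantities of norm $O(\nu)$. The normal equation $W^T(y-\Phi v)=0$ now gives $\|\zeta\|=O(\nu)$.

Condition on $\beta$, and let $Q$ be an orthogonal matrix fixing $\beta$. Replace $\Phi_{\mathcal X}$ by $\Phi_{\mathcal X}Q$. For a null block, this means replacing $G_t$ by $G_tQ$. The law of the underlying Gaussian variables is unchanged.

The replacement preserves $y$ and the span of $\Phi_{\mathcal X}$. Every fit involving $\mathcal X$ is unconstrained and contains all of $\mathcal X$. So all residuals, all coefficients outside $\mathcal X$ and all choices of the schedule are preserved too. The vector $\zeta$ becomes $Q^T\zeta$.

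Hence, given its norm, $\zeta$ is uniform on a sphere in $\beta^\perp$, a space of dimension $\Omega(k)$. The spherical tail bound and a union bound give
$$\|\zeta\|_\infty=O\big(\nu\sqrt{\log k/k}\big)=o(k^{-1/2}).\qquad∎$$

### F. Proof of Lemma 6

Write a candidate as $(a,w)$, with $a$ on the spike and $w$ on $\mathcal J_0$. By Lemma 4 the minimizer is bounded. Decompose $w=\alpha\beta_0+w^\perp$ with $w^\perp\perp\beta_0$, and put $\vartheta=B\alpha/\sqrt R$. By (4), uniformly over bounded candidates, the residual is
$$(1-\vartheta)y-au_0-G_0w+o(1).$$
Its squared norm is
$$\big((1-\vartheta)M-a\big)^2+(E-p\alpha)^2+\alpha^2+\|w^\perp\|^2+o(1).\tag{7}$$

We have $\lambda/\sqrt k\to\Lambda F/\sqrt K$. Feasibility implies $|\alpha|\le\|\beta_0\|_\infty\lambda\le\Lambda F/\sqrt K+o(1)$. Conversely, for fixed $a$ and fixed $|\alpha|<\Lambda F/\sqrt K$, the candidate $(a,\alpha\beta_0)$ is eventually feasible, because $\|\beta_0\|_1\le\sqrt k$ and $k\to\infty$.

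The quadratic in (7) is strongly convex, with a modulus independent of $k$. Subject to $|\alpha|\le\Lambda F/\sqrt K$, it is minimized at $\alpha=\omega$, $a=(1-\theta)M$ and $w^\perp=0$. The actual minimizer is therefore within $o(1)$ of this point. Substituting into the residual gives (6). ∎

### G. Proof of Lemma 7

If $\ell=K$, then $\mathcal S_K\supseteq\mathcal A$. By Lemma 4, the unique fit with zero residual is $x^*$, which is feasible. Steps 3 and 4 preserve it.

Let $\ell<K$, and let $\mathcal U$ be either $\mathcal S_\ell$ or $\Gamma_\ell$. Let $\Pi$ project onto the span of $\Phi_{\mathcal U}$, and put $Y=[u_{\ell+1},\dots,u_K]$. Then
$$y=\Phi x^*_{\mathcal A_{\le\ell}}+Yc,\qquad c=\rho^\ell(1,\rho,\rho^2,\dots)^T,\qquad\|c\|\le E\rho^\ell.$$
By (4) and (5),
$$\|\Phi_{\mathcal U}^TY\|\le\Big\|\sum_{t\le\ell}b_tq_t^TY\Big\|+o(1)\le2\rho\sqrt{K(K+1)}+o(1)\le3K\rho.$$
Lemma 4 then gives
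$$\|\Pi Y\|\le3K^3\rho=3K^{-4}.\tag{8}$$
The unconstrained fit on $\mathcal U$ is $x^*_{\mathcal A_{\le\ell}}+d$, where $\Phi d=\Pi Yc$. Using Lemma 4 again,
$$\|d\|\le4K^{-2}\rho^\ell.\tag{9}$$

*The constraint is inactive.* Since $|\mathcal U|\le2k$, (9) gives
$$\|d\|_1\le\sqrt{2k}\,\|d\|<\sqrt s\,\rho^\ell=\|x^*_{\mathcal A_{\ell+1}}\|_1.$$
The unconstrained fit thus has $\ell_1$-norm below $\|x^*\|_1\le\lambda$, so it solves the constrained problem.

*No true column is pruned.* By (9) and Lemma 5, every entry of the fit on $\mathcal A_{\le\ell}$ exceeds $\rho^{\ell-1}/(2\sqrt s)$. By (9), fewer than $s$ null entries reach this magnitude. Since $|\mathcal A_{\le\ell}|+s\le k$, Step 3 keeps all of $\mathcal A_{\le\ell}$ and agrees with the schedule. The same entrywise bound for $\mathcal U=\Gamma_\ell$ gives $\mathcal A_{\le\ell}\subseteq\operatorname{supp}(x_{\ell+1})$.

*The next round is aligned.* For $\mathcal U=\Gamma_\ell$ we have $r_{\ell+1}=Yc-\Pi Yc$. By (8),
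$$\|\rho^{-\ell}r_{\ell+1}-u_{\ell+1}\|\le E\rho+3EK^{-4}+o(1)\le4K^{-4}.$$
Therefore $\|q_{\ell+1}-u_{\ell+1}\|\le8K^{-4}+o(1)\le K^{-3}$.

Finally, $Y^Tr_{\ell+1}=c-(\Pi Y)^T(\Pi Y)c+o(1)$. Dropping the first coordinate and dividing by $\|r_{\ell+1}\|$ gives
$$\Big(\sum_{i>\ell+1}\langle u_i,q_{\ell+1}\rangle^2\Big)^{1/2}\le\frac{E(\rho+9K^{-8})}{1-5K^{-4}}+o(1)\le2\rho.\qquad∎$$
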